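# On the number of passes needed to approximate the minimum satisfiability problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum satisfiability (MINSAT) problem asks for a truth assignment that satisfies as few clauses of a CNF formula as possible. M.V. Marathe and S.S. Ravi (1996) showed that MINSAT, its restriction to Horn formulas, and minimum vertex cover (MINVC) are equally hard to approximate in polynomial time, and that each has a performance guarantee of 2. We show that this equivalence fails when the input is a stream and the space is near-linear in the number $n$ of variables or nodes. Finding a solution within a constant factor greater than 2 then takes one pass for MINVC, exactly two passes for Horn formulas, and $\Theta(\log\log n)$ passes for MINSAT, where randomization is allowed. In one pass, every guarantee $n^{o(1)}$ requires $n^{2-o(1)}$ bits, even for Horn formulas. The lower bounds are unconditional. They are matched by a deterministic two-pass algorithm with guarantee 2 for Horn formulas, and by a randomized $O(\log\log n)$-pass algorithm with guarantee $2+o(1)$ for all formulas.

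*Keywords:* Computational complexity; Approximation algorithms; Data streams

## 1. Introduction

The minimum satisfiability problem (MINSAT) was introduced by Kohli et al. [9], who proved it NP-hard and gave a randomized heuristic with expected ratio 2. Marathe and Ravi [10] obtained a deterministic guarantee of 2 by reducing MINSAT to minimum vertex cover (MINVC). They also gave reductions in the other direction, one of which produces Horn formulas. Hence MINVC, Horn-MINSAT and MINSAT admit the same constant guarantees in polynomial time. No constant below 2 is possible under the Unique Games Conjecture unless P = NP [8], and a recent preprint [13] removes the need for the conjecture.

There is thus little room to improve the guarantee in [10], but one may still try to reduce the resources needed to attain it. For MINVC these are very small: a maximal matching gives the guarantee 2 in one pass over the edges, with one bit per node. Vu [15] studied MINSAT when the clauses arrive in a stream. For formulas with $n$ variables, he gave a one-pass algorithm with guarantee $2+\varepsilon$ that uses $\widetilde O(n^2/\varepsilon^2)$ bits, and he proved a lower bound of $\Omega(n)$ bits. We know of no earlier superlinear lower bound for a guarantee of 2 or more.

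In this paper, we determine how far the guarantee in [10] can be carried over to streams. Our results concern algorithms that output an assignment, with the clauses arriving in arbitrary order.

The main result is a lower bound for randomized algorithms. For every fixed $p$, a $p$-pass algorithm with guarantee $n^{o(1)}$ needs
$$n^{1+1/(2^{2p-1}-1)-o(1)}$$
bits. For $p=1$ this holds even for Horn formulas, so the exponent 2 in Vu's algorithm is optimal. With near-linear space, $\Omega(\log\log n)$ passes are needed even for the guarantee $2^{(\log n)^{0.99}}$. The hard formulas have at most $n$ clauses.

We also show that these numbers of passes are tight. In near-linear space, a randomized algorithm achieves the guarantee $2+o(1)$ in $O(\log\log n)$ passes, and a deterministic algorithm achieves the guarantee 2 for Horn formulas in two passes. The three problems that are equivalent in [10] therefore need one, two and $\Theta(\log\log n)$ passes.

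The closest results for other problems are the $\Omega(\log\log n)$ pass lower bounds for maximal independent sets [5] and for approximate matchings in streams with deletions [3]. We follow their plan of nesting hard instances inside one another. Our streams have no deletions and we must rule out large guarantees, so we need induced matchings that cover almost all of one side of a bipartite graph. Such graphs are closely related to the matching contractors of [4], which were used there for a one-pass lower bound for load balancing. We construct them by adapting the geometric method of Alon et al. [2]. The information argument follows the analysis of pointer chasing by Nisan and Wigderson [12].

Our randomized algorithm builds on Veldt's theorem [14] that the complement of a random greedy independent set is a 2-approximate vertex cover in expectation. Ahn et al. [1] simulate that greedy process in $O(\log\log n)$ passes over the edges of a graph. Their simulation does not apply directly, because our edges are implicit and a single clause can take $\Omega(n)$ bits to store. We combine their sparsity argument with sampling of variables in the manner of Clarkson [6].

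Section 2 contains the definitions. Section 3 presents the general algorithm, the lower bounds, and the results for Horn formulas, in that order.

## 2. Definitions and preliminaries

We study the following problem.

**Streaming MINSAT.**
*Instance:* Integers $n$ and $m$, and a sequence of $m$ clauses over a set $X$ of $n$ variables. The sequence is presented in the same order in every pass.
*Required:* After the last pass, output a truth assignment that satisfies as few clauses as possible.

Let $OPT$ be the least number of clauses satisfied by any assignment. As in [10], no clause contains both a variable and its complement, and a *Horn* clause has at most one complemented literal.

An algorithm has *guarantee* $\alpha$ if, on every instance, its output satisfies at most $\alpha\cdot OPT$ clauses with probability at least $2/3$. It may consult a read-only random string that is not counted in its space. Space is measured in bits, and is *near-linear* if it is $n\log^{O(1)}(mn)$. We write $\log$ for $\log_2$.

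A variable is *mixed* in a set of clauses if it occurs there with both signs. We have $OPT=0$ exactly when no variable is mixed in the formula [9]. Recording which literals occur therefore gives the following.

**Observation 2.1.** *One pass and $O(n)$ bits suffice to test whether $OPT=0$ and, if so, to find an optimal assignment.*

Two clauses *clash* on $x$ if one contains $x$ and the other contains $\overline x$. The *auxiliary graph* has the clauses as nodes and the clashing pairs as edges.

**Fact 2.2** ([10]). *The clauses satisfied by any assignment form a vertex cover of the auxiliary graph, and $OPT$ equals the minimum size of a vertex cover.*

We also use a standard fact from information theory.

**Fact 2.3.** *Let $F_1,\dots,F_T$ be independent random variables, and let $M$ be a random variable with at most $2^s$ values. Let $\Delta_i$ be the total variation distance between the law of $F_i$ given $M$ and its unconditional law. Then $\frac1T\sum_i \mathbf E\,\Delta_i\le\sqrt{s/T}$.*

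Indeed, independence gives $\sum_i I(F_i;M)\le s$, and Pinsker's inequality gives $\mathbf E\,\Delta_i^2\le I(F_i;M)$ (see [7]). The fact follows from the Cauchy–Schwarz inequality.

## 3. Approximability of MINSAT in streams

### 3.1. A multi-pass heuristic for MINSAT

In this subsection $n$ is sufficiently large, $\lambda=3\ln(mn)$ and $\varepsilon=1/\ln n$. The heuristic gradually gives up on falsifying certain clauses, which we call *dead*. The other clauses are *live*. Initially every clause is live.

**Definition 3.1.** For $S\subseteq X$ and $t>0$, the procedure $\mathrm{Round}(S,t)$ is as follows. Put the live clauses in uniformly random order, and *sample* each independently with probability $\min(t,1)$. Start with an empty partial assignment $\sigma$ and consider the sampled clauses in order. If $\sigma$ already satisfies the clause, it is *rejected*. Otherwise it is *accepted*, and $\sigma$ is extended to make false all its literals on variables of $S$. Any live clause, sampled or not, dies as soon as $\sigma$ satisfies it.

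Every round uses fresh randomness and a new $\sigma$. The next lemma is Veldt's argument [14], extended so that $S$ may change between rounds.

**Lemma 3.2.** *From any starting state, the expected number of clauses that die in a sequence of rounds is at most $2\,OPT$. The expected number of clauses rejected in $\mathrm{Round}(S,t)$ is at most $2t\,OPT$.*

**Proof.** Let $K$ be a minimum vertex cover of the auxiliary graph. In a given round, condition on $S$ and on the sample size, and reveal the sampled clauses one at a time in order. The next clause is uniform among the $N$ unrevealed clauses that were live when the round began.

Let $G$ be the graph on the currently live clauses whose edges are the clashes on variables of $S$. Every revealed clause is dead or isolated in $G$. If the next clause is live, exactly its neighbors in $G$ die; otherwise nothing happens. So a live clause $c$ dies in this step with probability $\deg_G(c)/N$. Since $K$ covers $G$,
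$$\sum_{c\notin K}\deg_G(c)\le\sum_{c\in K}\deg_G(c).$$
Summing over all steps of all rounds, the expected number of deaths outside $K$ is at most the expected number inside $K$. The latter is at most $|K|=OPT$.

A clause is rejected exactly when it is sampled and has died before its turn in the random order. These two events are independent, which gives the second statement. □

Call a round *regular* if every literal that occurs in no accepted clause has at most $\lambda/t$ live occurrences when the round ends. This condition concerns all literals, including those on variables outside $S$. The following is a form of the sparsity property in [1].

**Lemma 3.3.** *From any starting state, a round is regular with probability at least $1-2/n^2$.*

**Proof.** If $t\ge1$, every surviving clause was accepted, so assume $t<1$. Fix a literal and the order, and reveal the sampling decisions in that order. Call a clause a candidate if it contains the literal and is live at its turn. Every surviving clause containing the literal is a candidate, and every sampled candidate is accepted. The condition can therefore fail only if there are more than $\lambda/t$ candidates and none is sampled. This has probability at most $(1-t)^{\lambda/t}\le e^{-\lambda}\le n^{-3}$. Take a union bound over the $2n$ literals. □

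Accepted clauses never clash on $S$. If $S$ is random, they clash on few other variables.

**Lemma 3.4.** *Let $S$ contain each variable independently with probability $\rho$. Let $B$ be the set of variables that are mixed in the clauses accepted by $\mathrm{Round}(S,t)$. From any starting state,*
$$\mathbf E|B|\le(2t\,OPT+1)\lambda/\rho+1 .$$

**Proof.** Fix the set $W$ of sampled clauses, which is independent of $S$. For $R\subseteq W$, let $B(R)$ be the set of variables mixed in $W\setminus R$. The probability that some $R$ satisfies both $|B(R)|>(|R|+1)\lambda/\rho$ and $B(R)\cap S=\emptyset$ is at most
$$\sum_{i\ge0}m^ie^{-(i+1)\lambda}\le 1/n .$$
When $R$ is the set of rejected clauses, $B(R)=B$ is disjoint from $S$. Since $|B|\le n$ always, we get $\mathbf E|B|\le(\mathbf E|R|+1)\lambda/\rho+1$. Now apply Lemma 3.2. □

The *load* of a round is the total number of occurrences, in sampled clauses, of those variables of $S$ that are mixed in the sample. A round can be carried out in three passes.

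1. Find the variables of $S$ that are mixed in the sample.
2. Store their occurrences in sampled clauses, with the index and random rank of each such clause. These data determine which clauses are rejected. A sampled clause with no stored occurrence is accepted.
3. Build $\sigma$ from the accepted clauses.

This takes $O((n+\text{load})\log(mn))$ bits. Afterwards we keep only $\sigma$. A clause is live exactly when none of the kept partial assignments satisfies it.

Our heuristic repeats the trial in Fig. 1. As in [15], we use a guess $\kappa$ for $OPT$. The other parameters are
$$\tau_i=n^{2(5/6)^i},\qquad D_i=\tau_i^{1/6},\qquad t_i=\frac{n}{\kappa\tau_i}.$$
Note that $t_0=1/(\kappa n)$, $t_{i+1}=t_iD_i$ and $1\le D_i\le n^{1/3}$.

> **Trial$(\kappa,j)$**
>
> *Step 1.* Run $\mathrm{Round}(X,t_0)$.
>
> *Step 2.* For $i=0,\dots,j-1$:
> (a) Put each variable in $S$ independently with probability $D_i^{-2}$, and run $\mathrm{Round}(S,t_iD_i^2)$.
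> (b) Run $\mathrm{Round}(X,t_{i+1})$.
>
> *Step 3.* Run $\mathrm{Round}(X,t^*)$, where $t^*=2\lambda n/(\varepsilon\kappa)$.
>
> *Step 4.* In one pass, record the literals occurring in live clauses. Set every variable that is not mixed in these clauses so that its live occurrences are false. Set the other variables arbitrarily.
>
> *Step 5.* In one pass, count the clauses satisfied by this assignment.

Fig. 1. One trial of the heuristic for MINSAT.

**Theorem 3.5.** *For sufficiently large $n$ and every integer $0\le j\le\ln n$, there is a randomized algorithm for MINSAT that uses $6j+8$ passes and $n^{1+2(5/6)^j}\log^{O(1)}(mn)$ bits. With probability at least $1-1/n$, its output satisfies at most $(2+3/\ln n)\,OPT$ clauses.*

**Proof.** By Observation 2.1 we may assume $OPT\ge1$. Consider a trial with $OPT\le\kappa<2\,OPT$. It has $2j+2$ rounds and makes $6j+8$ passes.

Call a state *$t$-sparse* if each literal of each variable mixed in the live clauses has at most $\lambda/t$ live occurrences. Deaths preserve this property. A regular $\mathrm{Round}(X,t)$ ends in a $t$-sparse state, because a variable that occurs in an accepted clause is set by $\sigma$ and is no longer mixed.

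We first bound the loads. In a round with rate $t$, a variable of $S$ with $a$ uncomplemented and $b$ complemented live occurrences contributes at most
$$\min\{(a+b)t,\;2abt^2\}\tag{1}$$
to the expected load. The second bound holds because $a'+b'\le2a'b'$ for positive integers $a',b'$, and the two sampled counts are independent.

In Step 1, with probability at least $1-1/n$ no clause of a fixed minimum vertex cover is sampled. The load is then zero. For each later round, we bound the expectation of its load multiplied by the indicator that all earlier rounds were regular. In Step 2, write $D=D_i$.

Step 2(a) starts in a $t_i$-sparse state. By (1), its expected load is at most
$$nD^{-2}\cdot(2\lambda/t_i)\cdot t_iD^2=2\lambda n .$$
Since $\kappa t_i=n/D^6$, Lemma 3.4 gives $\mathbf E|B|\le\lambda(2n/D^2+D^2)+1$ for this round.

In Step 2(b), each variable of $B$ contributes at most $2\lambda D$, by the first bound in (1). Consider a mixed variable outside $B$. One of its literals occurred in no clause accepted in Step 2(a), so by regularity that literal has at most $\lambda/(t_iD^2)$ live occurrences. The other literal has at most $\lambda/t_i$. By the second bound in (1), the variable contributes at most $2\lambda^2$. As $D^3\le n$, the expected load is at most
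$$2\lambda^2n+2\lambda D\,\mathbf E|B|\le10\lambda^2n .$$

In Step 3, the expected load is at most $n(2\lambda/t_j)t^*=4\lambda^2n\tau_j/\varepsilon$.

All these bounds are at most $\Lambda=10\lambda^2n\tau_j/\varepsilon$. We abandon a trial as soon as a load exceeds $(2j+1)\Lambda/\varepsilon^2$. By Markov's inequality and Lemma 3.3, the probability that a trial, if run to the end, has an irregular round or an excessive load is at most $\varepsilon^2+1/n+(4j+4)/n^2$.

We next bound the cost. The assignment of Step 4 satisfies only dead clauses and live clauses that contain a mixed variable. If Step 3 is regular, there are at most $2n\lambda/t^*=\varepsilon\kappa<2\varepsilon\,OPT$ clauses of the second kind. By Lemma 3.2 and Markov's inequality, with probability at least $\varepsilon/3$ there are at most $(2+\varepsilon)OPT$ dead clauses. For large $n$, the trial thus finishes with cost at most $(2+3\varepsilon)OPT$ with probability at least $\varepsilon/4$.

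Run $\lceil4\ln^2n\rceil$ independent trials in parallel for each power of two $\kappa$ with $1\le\kappa<2m$, and output the best assignment found. The failure probability is at most $1/n$, and the space is as stated. □

**Remark.** The free random string is not essential to this algorithm. Use $O(\log(mn))$ bits for each rank and sampling decision, and store the sets $S$. On a fixed input, a run with $P$ passes and $s$ bits then reads its random bits $P$ times in a fixed order. Fixing the states between passes expresses success as a disjoint union of $2^{O(Ps)}$ events, each tested by one reading in $O(Ps)$ bits. Nisan's generator [11] fools such tests with error $2^{-cPs}$, for any constant $c$, and needs $O(Ps\log(mn))$ bits of seed and work space. Only the logarithmic factor in the space changes.

### 3.2. Tightness of the number of passes

We now prove the lower bounds. The building block is a family of translates of one box of lattice points.

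**Lemma 3.6.** *Let $1\le b\le q$ and $d\ge32b^2$ be integers. Put $Q=\{-q,\dots,q\}^d$ and $Z=\{-q-b,\dots,q+b\}^d$. There are a set $A\subseteq\{-b,\dots,b\}^d$ and sets $G(a)\subseteq Q$, for $a\in A$, with the following properties.*

1. *$|A|\ge((2b+1)/8)^d$.*
2. *$|G(a)|\ge\bigl(1-2e^{-d/(32b^2q^2)}\bigr)|Q|$ for every $a\in A$.*
3. *If $a,a'\in A$, $v,v'\in G(a)$ and $a+v=a'+v'$, then $a=a'$ and $v=v'$.*

**Proof.** At least $(2b+1)^d/(db^2+1)$ points of $\{-b,\dots,b\}^d$ have the same Euclidean length. The number of integer vectors of squared length at most $d$ is at most
$$2^d\Bigl(\sum_{i\in\mathbb Z}2^{-i^2}\Bigr)^d\le5^d .$$
We can therefore greedily keep a $5^{-d}$ fraction of these points so that all squared distances between them exceed $d$. Let $A$ be the resulting set. Since $db^2+1\le(8/5)^d$, property 1 holds.

Let $G(a)=\{v\in Q:|\langle a,v\rangle|\le d/4\}$. For uniform $v\in Q$, the inner product is a sum of $d$ independent terms with mean zero and absolute value at most $bq$. Hoeffding's inequality gives property 2.

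Finally, suppose $a+v=a'+v'$ with $a\ne a'$. As $a$ and $a'$ have the same length,
$$\langle a,v'\rangle-\langle a,v\rangle=\langle a,a-a'\rangle=\tfrac12\|a-a'\|^2>d/2 .$$
So $v$ and $v'$ cannot both lie in $G(a)$. □

Fix a number $p$ of passes and a positive integer $w$, and put $h=2p-1$. For $i=1,\dots,h$, take a system $(Q_i,Z_i,A_i,G_i)$ from Lemma 3.6. The parameters will be chosen later. Write
$$V_k=Q_1\times\dots\times Q_k,\qquad V=V_h,\qquad Z=Z_1\times\dots\times Z_h .$$
We require that
$$|G_i(a)|\ge\Bigl(1-\frac1{2hw^2}\Bigr)|Q_i|\ \text{ for all } i,a,\qquad |V|\ge144w,\qquad n\ge(w+2)|Z|.\tag{2}$$

**Definition 3.7.** A *path* of length $k$ is a sequence $u=(a_1,v_1,\dots,a_k,v_k)$ with $a_i\in A_i$ and $v_i\in Q_i$. We say that it lies *over* $(v_1,\dots,v_k)$. Choose random tables $f_1,\dots,f_{h+1}$, with all entries independent, as follows.

- For $i\le h$, the table $f_i$ assigns a uniform element of $A_i$ to every path of length $i-1$. A path *obeys* $f_i$ if $a_i=f_i(a_1,v_1,\dots,a_{i-1},v_{i-1})$.
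- The table $f_{h+1}$ assigns to every path of length $h$ a bit that equals 1 with probability $1/w$. The path *obeys* $f_{h+1}$ if its bit is 1.

Alice holds the tables of even index, and Bob holds those of odd index.

There is a variable for each element of $Z$. For a path $u$ of length $h$, let $x(u)$ be the variable indexed by $(a_1+v_1,\dots,a_h+v_h)$. For each $v\in V$, define
$$P_v=\bigvee_{\substack{u\text{ over }v\\ u\text{ obeys all of Alice's tables}}}x(u),\qquad\quad N_v=\bigvee_{\substack{u\text{ over }v\\ u\text{ obeys all of Bob's tables}}}\overline{x(u)} .$$
The stream consists of $w$ copies of every $P_v$, followed by one copy of every $N_v$. Finally, add a new uncomplemented variable to each clause. This makes the clauses distinct and nonempty without changing the auxiliary graph.

By (2), the formula has at most $n$ clauses and at most $n$ variables. We pad it with unused variables.

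For $v\in V_k$, let $\pi(v)$ be the unique path over $v$ that obeys $f_1,\dots,f_k$. For $v\in V$, put $g_v=f_{h+1}(\pi(v))$. These bits are independent, and each equals 1 with probability $1/w$.

Setting $x(\pi(v))$ false satisfies $N_v$. If $g_v=1$, setting it true satisfies all $w$ copies of $P_v$. Without knowledge of $g_v$, either choice has expected cost 1. We show first that the optimum is much smaller than $|V|$, and then that $p$ passes in small space reveal little about $g_v$.

**Lemma 3.8.** $\mathbf E\,OPT\le2|V|/w$.

**Proof.** Call $v\in V$ *good* if $\pi(v)=(a_1,v_1,\dots,a_h,v_h)$ has $v_i\in G_i(a_i)$ for every $i$. For fixed tables, $a_i$ depends only on $v_1,\dots,v_{i-1}$. By (2), at most $|V|/(2w^2)$ indices are not good.

We claim that if $v,v'$ are good and $P_v$ clashes with $N_{v'}$, then $v=v'$ and $g_v=1$. The clash gives paths $u$ over $v$ and $u'$ over $v'$ with $x(u)=x(u')$, where $u$ obeys Alice's tables and $u'$ obeys Bob's. Denote their entries by $a_i,v_i$ and $a_i',v_i'$.

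We show by induction on $i$ that $u,u',\pi(v),\pi(v')$ have the same prefix of length $i$. Suppose this holds for $i-1$, and let $a$ be the value of $f_i$ at the common prefix. Since $v$ and $v'$ are good, both $v_i$ and $v_i'$ lie in $G_i(a)$. One of $u,u'$ obeys $f_i$, so one of $a_i,a_i'$ equals $a$. Also $a_i+v_i=a_i'+v_i'$. Lemma 3.6(3) now gives $a_i=a_i'=a$ and $v_i=v_i'$, completing the induction. Thus $v=v'$ and $u=\pi(v)$. Alice holds $f_{h+1}$, so $g_v=1$, as claimed.

It follows that the clauses whose index is not good, together with the clauses $N_v$ having $g_v=1$, form a vertex cover. By Fact 2.2,
$$\mathbf E\,OPT\le\frac{(w+1)|V|}{2w^2}+\frac{|V|}{w}\le\frac{2|V|}{w}.\qquad\square$$

Consider a deterministic $p$-pass algorithm with $s$ bits. Alice can generate the first part of the stream, and Bob the second. They simulate the algorithm by exchanging its states $M_1,\dots,M_h$, with Alice speaking first. Bob then computes the output. The sender of $M_k$ holds $f_{k+1}$, and the other player holds $f_k$.

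The players' inputs are independent. They remain so after conditioning on an initial segment of the messages and on any set of tables. This is because such a condition is the conjunction of a condition on Alice's input and a condition on Bob's.

For $0\le k\le h$, let $H_k=(M_1,\dots,M_k,f_1,\dots,f_k)$. For a path $u$ of length $k$, let $\Delta_k(u)$ be the total variation distance between the law of $f_{k+1}(u)$ given $H_k$ and its unconditional law. Define
$$\delta_k=\frac1{|V_k|}\sum_{v\in V_k}\mathbf E\,\Delta_k(\pi(v)).$$
Here $V_0$ consists of the empty sequence, and $\delta_0=0$.

**Lemma 3.9.** *For $1\le k\le h$, we have $\delta_k\le\delta_{k-1}+\sqrt{ks/(|V_k||A_k|)}$.*

**Proof.** Let $H'=(H_{k-1},M_k)$, so that $H_k$ consists of $H'$ and $f_k$. Given $H'$, the tables $f_k$ and $f_{k+1}$ are independent, since they belong to different players. Hence, for each fixed $u$, conditioning on $H'$ instead of $H_k$ gives the same distance $\Delta_k(u)$. In particular, $\Delta_k(u)$ is determined by $H'$.

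Given $H_{k-1}$, the message $M_k$ is a function of its sender's input, so it is independent of $f_k$. Thus $f_k$ has the same law given $H'$ as given $H_{k-1}$.

Fix $v\in V_{k-1}$ and $y\in Q_k$. The path $\pi(v)$ is determined by $H_{k-1}$, and $\pi(v,y)=(\pi(v),f_k(\pi(v)),y)$. Given $H'$, the entry $f_k(\pi(v))$ is at distance $\Delta_{k-1}(\pi(v))$ from uniform. Since $0\le\Delta_k\le1$,
$$\mathbf E\bigl[\Delta_k(\pi(v,y))\mid H'\bigr]\le\Delta_{k-1}(\pi(v))+\frac1{|A_k|}\sum_{a\in A_k}\Delta_k(\pi(v),a,y).$$
Average over $v$ and $y$, and take expectations. The left side becomes $\delta_k$, and the first term on the right becomes $\delta_{k-1}$.

For the last term, condition on $f_1,\dots,f_{k-1}$. The paths $(\pi(v),a,y)$ are then $|V_k||A_k|$ distinct fixed paths. Their entries in $f_{k+1}$ are independent and have their unconditional laws. The rest of $H'$ is $(M_1,\dots,M_k)$, which has $ks$ bits. Fact 2.3 gives the required bound. □

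**Proposition 3.10.** *Assume (2), and let $T=\min_{1\le k\le h}|V_k||A_k|$. Any $p$-pass algorithm with guarantee $\alpha\le w/24$ on the formulas of Definition 3.7 uses at least $T/(36h^3w^2)$ bits.*

**Proof.** Fix the algorithm's random string so that it fails with probability at most $1/3$ on our random formula. Let $Y_v=1$ if the output makes $x(\pi(v))$ false, and let $Y_v=wg_v$ otherwise. The output satisfies at least $Y=\sum_{v\in V}Y_v$ clauses.

When the algorithm succeeds, $Y\le\alpha\,OPT$. In every case,
$$Y\le|V|+w\sum_vg_v\le2|V|+\Bigl|w\sum_vg_v-|V|\Bigr| .$$
The sum $w\sum_vg_v$ has mean $|V|$ and variance at most $w|V|$. So the last term has expectation at most $\sqrt{w|V|}\le|V|/12$. Using Lemma 3.8, we get
$$\mathbf E\,Y\le\frac{2\alpha|V|}{w}+\frac{2|V|}3+\frac{|V|}{12}\le\frac56|V| .$$

On the other hand, $H_h$ contains all the messages and all of Bob's tables, so it determines the output. It also determines every $\pi(v)$. Given $H_h$, the probability that $g_v=1$ is at least $1/w-\Delta_h(\pi(v))$. Whichever value is given to $x(\pi(v))$, we therefore have $\mathbf E[Y_v\mid H_h]\ge1-w\Delta_h(\pi(v))$. Hence $\mathbf E\,Y\ge(1-w\delta_h)|V|$.

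The two bounds imply $\delta_h\ge1/(6w)$. Lemma 3.9 gives $\delta_h\le h\sqrt{hs/T}$, and the proposition follows. □

It remains to choose the parameters. The first choice gives the better exponent for fixed $p$. The second allows $p$ to grow with $n$.

**Theorem 3.11.** *For every fixed $p\ge1$ and $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $n$. Any randomized $p$-pass algorithm for MINSAT with guarantee $n^\gamma$ uses at least*
$$n^{1+1/(2^{2p-1}-1)-\varepsilon}$$
*bits, even on formulas with at most $n$ clauses.*

**Proof.** At every level take $q=b$, a large constant, and put $\beta=2b+1$. At level $k$ use dimension $d_k=2^{h-k}d$. The total dimension is $L=(2^h-1)d$. Let $d$ be the largest integer with $(4\beta)^L\le n$, and let $w=\lfloor e^{d/(128b^4)}\rfloor$.

For large $n$ we have $d\ge32b^2$, $w^2\ge4h$ and $144w\le w^2\le2^L$. The fraction of $Q_k$ outside $G_k(a)$ is at most $2/w^4\le1/(2hw^2)$. Also $|V|=\beta^L$ and $|Z|\le(2\beta)^L$. Thus (2) holds.

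For every $k$ we have $d_1+\dots+d_{k-1}+2d_k=L+d$. Hence $T\ge\beta^{L+d}/8^L$, and Proposition 3.10 gives
$$s\ge\frac{\beta^{L+d}}{36h^3\,16^L}$$
for every guarantee up to $w/24$. Since $\ln n=L\ln(4\beta)+O(1)$,
$$\frac{\ln s}{\ln n}\ge\frac{\bigl(1+1/(2^h-1)\bigr)\ln\beta-\ln16}{\ln(4\beta)}-o(1).$$
For a large enough constant $b$, this exceeds $1+1/(2^h-1)-\varepsilon$. With $b$ fixed, $\ln w=\Omega(\ln n)$, so $w/24\ge n^\gamma$ for some $\gamma>0$. □

**Theorem 3.12.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all $1\le p\le(\log\log n)/C$. Any randomized $p$-pass algorithm for MINSAT with guarantee $n^{2^{-Cp}}$ uses at least $n^{1+2^{-Cp}}$ bits, even on formulas with at most $n$ clauses.*

**Proof.** Take $b=5^{h+4}$, $q=b^2$, $d_k=5^{h-k}d$ and $w=\lfloor e^{d/(128b^6)}\rfloor$. The total dimension $L$ is less than $5^hd$. Let $d$ be the largest integer for which $(w+2)|Z|\le n$.

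All implicit constants below are absolute. Increasing $d$ by one multiplies $(w+2)|Z|$ by at most $2(3q)^{5^h}=\exp(2^{O(p)})$. Hence
$$n\le(w+2)|Z|\exp(2^{O(p)})\qquad\text{and}\qquad\ln n\le2^{O(p)}(d+1).\tag{3}$$
If $C$ is large, each quantity $2^{O(p)}$ in this proof is at most $(\ln n)^{1/10}$. It follows that both $d$ and $\ln w$ are at least $2^{-O(p)}\ln n\ge\sqrt{\ln n}$. In particular $d\ge32b^2$, $w^2\ge4h$ and $|V|\ge3^d\ge144w$. The fraction of $Q_k$ outside $G_k(a)$ is again at most $2/w^4$. Thus (2) holds.

Since $d_{k+1}+\dots+d_h\le d_k/4$ and $b\ge5^5$, every $k$ satisfies
$$\frac{|V_k||A_k|}{|V|}\ge\frac{(b/4)^{d_k}}{(3b^2)^{d_k/4}}\ge\Bigl(\frac{\sqrt b}{6}\Bigr)^{d_k}\ge e^{2d}.$$
Also $|Z|/|V|\le(1+1/b)^L\le e^d$. Therefore $T\ge e^d|Z|$. By Proposition 3.10 and (3), every guarantee up to $w/24$ requires
$$s\ge\frac{n\,e^d}{36h^3w^2(w+2)\exp(2^{O(p)})}\ge n\,e^{d/2}.$$
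For large $C$, both $e^{d/2}$ and $w/24$ are at least $n^{2^{-Cp}}$. □

**Corollary 3.13.** *Fix $0<\theta<1$, and let $2+3/\ln n\le\alpha\le2^{(\log n)^{1-\theta}}$. For randomized algorithms with near-linear space, $\Theta(\log\log n)$ passes are necessary and sufficient to achieve guarantee $\alpha$ for MINSAT.*

**Proof.** For sufficiency, take $j=\lceil\log_{6/5}\ln n\rceil$ in Theorem 3.5. For necessity, take $p=\lfloor\theta\log\log n/(2C)\rfloor$ in Theorem 3.12. Then $n^{2^{-Cp}}\ge2^{(\log n)^{1-\theta/2}}$, which for large $n$ exceeds $\alpha$ and any fixed power of $\log n$. □

For $p\ge2$, our bounds do not determine the exact exponent of the space. We also leave open whether $O(\log\log n)$ passes suffice for a deterministic algorithm.

### 3.3. Streams of Horn clauses

When $p=1$, Bob holds only $f_1$, and exactly one path over each $v$ obeys it. So each $N_v$ has one complemented literal, while the clauses $P_v$ have none. The hard formula is therefore a Horn formula, and the proof of Theorem 3.11 gives the following.

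**Corollary 3.14.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, for sufficiently large $n$, any randomized one-pass algorithm for Horn-MINSAT with guarantee $n^\gamma$ uses at least $n^{2-\varepsilon}$ bits.*

A second pass reduces the space to near-linear. If a Horn clause contains $\overline y$, call $y$ its *head*. The heuristic in Fig. 2 uses counters to represent a matching in the auxiliary graph.

> **Two-Pass-Horn**
>
> *Step 1.* In the first pass, set $r(x)$ to the number of clauses with head $x$, for every variable $x$.
>
> *Step 2.* In the second pass, process each clause $c$ as follows. Skip $c$ if it has a head $y$ with $r(y)=0$, or if it has no uncomplemented variable $x$ with $r(x)>0$. Otherwise, choose one such $x$ and decrease $r(x)$ by one; if $c$ has a head $y$, also decrease $r(y)$ by one.
>
> *Step 3.* Set $x$ true if $r(x)>0$, and false otherwise.

Fig. 2. The heuristic for Horn formulas.

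**Theorem 3.15.** *Two-Pass-Horn is deterministic, uses two passes and $O(n\log(m+1))$ bits, and satisfies at most $2\,OPT$ clauses of any Horn formula.*

**Proof.** The bounds on passes and space are immediate. Call a clause *active* if it is not skipped. For a variable $x$, let $r_0(x)$ be the initial value of its counter. Let $a(x)$ be the number of active clauses that chose $x$, and let $b(x)$ be the number of active clauses with head $x$. No counter becomes negative, so at the end
$$r(x)=r_0(x)-a(x)-b(x)\ge0 .$$

There are $r_0(x)-b(x)\ge a(x)$ inactive clauses with head $x$. Pair the active clauses that chose $x$ with distinct clauses among these. Each pair clashes on $x$. Since a clause has at most one head, the pairs for all variables together form a matching $M$ in the auxiliary graph. By Fact 2.2, $|M|\le OPT$. Every active clause is matched. Moreover, if $r(x)=0$ at the end, every clause with head $x$ is matched.

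Consider a clause satisfied by the output. If it has a head that is set false, it is matched. Otherwise it contains an uncomplemented variable whose final counter is positive, and its head, if any, also has a positive final counter. Counters only decrease in the second pass, so the clause was active and is again matched. The output thus satisfies at most $2|M|\le2\,OPT$ clauses. □

With near-linear space, exactly two passes are therefore needed for any constant guarantee of at least 2 on Horn formulas.
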